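# Traps for every objective in low-rank factorizations of moment relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Burer–Monteiro factorization of the order-$d$ moment relaxation on $\{\pm1\}^q$, a semidefinite program of size $n=\Theta(q^d)$. For $d\ge3$ and every factorization size between a constant and a constant multiple of $n$, we construct exponentially many isolated feasible points. They are local minimizers for every cost matrix. For every objective, one of them has a value close to the maximum of the objective. For $d=2$ we obtain such points at sizes up to order $n/\log n$. We also show that, at every size from a constant up to order $n$, an open set of binary quadratic programs has a spurious local minimizer although the second-order relaxation has a unique solution of rank one. The isolated points attract the fixed-rank Riemannian augmented Lagrangian method at a linear rate.

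## 1. Introduction

Let $f$ be a polynomial of degree at most $2d$, to be minimized over $\{\pm1\}^q$. Its order-$d$ moment relaxation [11] is

$$
\min\ \langle C,X\rangle\quad\text{s.t.}\quad \mathcal A(X)=b,\quad \operatorname{diag}(X)=\mathbf 1,\quad X\succeq0. \tag{SDP}
$$

The matrix $X$ is indexed by the $n=\sum_{j\le d}\binom qj$ subsets of $[q]$ of size at most $d$. The equations $\mathcal A(X)=b$ say that $X_{S,T}$ depends only on $S\triangle T$. The Burer–Monteiro factorization [5] of size $p$ is

$$
\min_{Y\in\mathbb R^{n\times p}}\ \langle C,YY^\intercal\rangle\quad\text{s.t.}\quad \mathcal A(YY^\intercal)=b,\quad \operatorname{diag}(YY^\intercal)=\mathbf 1. \tag{BM}
$$

A local minimizer of (BM) is *spurious* if it is not a global one.

Wang and Hu [18] solve (BM) by an augmented Lagrangian method (ALM) on the oblique manifold. Their solver ManiSDP handles $d=2$ and $q=120$. The solutions in these experiments have rank one, yet the solver changes $p$ as it runs, and in [18, Figure 1] it passes through sizes of about $n/10$. It is natural to ask whether some size $p=o(n)$ is enough to exclude spurious local minimizers from then on, at least when the objective is generic and the solution has rank one. We show that none is. We also show that the obstruction need not depend on the objective at all.

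**Related literature.** For SDPs with $m$ constraints and a smooth factorized feasible set, second-order critical points are generically optimal once $p(p+1)/2>m$ [4]. Waldspurger and Waters [17] showed that, under regularity assumptions, somewhat smaller sizes fail on a set of costs of positive measure. Special costs can fail above this threshold [14]. Moment relaxations of order $d\ge2$ have $m=\Theta(n^2)$ and violate these regularity assumptions.

For $d=1$ the picture is favorable. The feasible set of (BM) is a product of spheres, and all vertices of the feasible set of (SDP) have rank one [12]; see also [6]. The error of every local minimizer is at most a $1/(p-1)$ fraction of the range of the SDP objective [13].

At higher orders, Bandeira and Kunisky [1] studied the geometry of the case $d=2$, and Kang [10] proved eventual linear convergence of unfactorized splitting methods on generic exact relaxations. Blekherman et al. [3] constructed spurious local minimizers of large rank for factorized sums of squares with suitably chosen targets. Ding, Lu and Yang [7] analyzed factorized ALM subproblems near a solution. In all of the negative results above, the cost is chosen to create the spurious point.

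**Contributions.** Below, $p_0$ and $c>0$ do not depend on $q$.

- For $d\ge3$ and **every** $p\in[p_0,cn]$, problem (BM) has a spurious local minimizer for **every** nonconstant objective (Theorems 3.1 and 5.1). The order of magnitude of this range is optimal. The points responsible are vertices of rank $p$. There are $2^{q-O(\log^2q)}$ of them, and one has nearly the worst value of $f$. Thus neither [12] nor [13] extends to these relaxations.
- For $d=2$ the same conclusions hold at some size in $[P/5,P]$, for each $P\in[p_0,cn/\log n]$ (Theorems 4.1 and 5.1).
- For $d=2$ and every $p\in[p_0,cn]$, an open set of quadratic objectives has both a unique SDP solution, of rank one, and a spurious local minimizer (Theorem 6.1).
- For every cost, each of our vertices attracts the fixed-rank ALM once the penalty parameter is large enough (Proposition 5.2).

Section 2 introduces rigidity. Sections 3 and 4 construct rigid matrices for $d\ge3$ and $d=2$, respectively. Section 5 draws the consequences for (BM) and the ALM. Section 6 treats binary quadratic programs, and Section 7 concludes.

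## 2. Notation and preliminaries

Constants in $O(\cdot)$ depend only on $d$. Let $R_j$ be the space of functions on $\{\pm1\}^q$ of degree at most $j$. Let $\mathcal F$ be the feasible set of (SDP), and let $\mathcal F_p$ consist of its matrices of rank at most $p$.

We identify $X\in\mathcal F$ with the linear functional $\Lambda$ on $R_{2d}$ given by $\Lambda(x^Sx^T)=X_{S,T}$. Thus $\Lambda(1)=1$ and $\langle C,X\rangle=\Lambda(f)$. The kernel of $X$ is

$$
K=\{\varphi\in R_d\mid\Lambda(\varphi^2)=0\}=\{\varphi\in R_d\mid \Lambda(\varphi R_d)=0\}.
$$

If $\varphi\in K\cap R_{d-1}$, then $x_i\varphi\in K$, because $x_i^2=1$. We write $K^2$ for the span of all products of two elements of $K$.

A *flex* of $X$ is a linear functional $\Delta$ on $R_{2d}$ with $\Delta(1)=0$ and $\Delta(K^2)=0$. We call $X$ *rigid* if its only flex is zero.

**Lemma 2.1.** *Let $X\in\mathcal F$ have rank $p$. If $X_k\in\mathcal F_p\setminus\{X\}$ and $X_k\to X$, then every limit point of $(X_k-X)/\|X_k-X\|$ is a nonzero flex. A rigid $X$ is therefore isolated in $\mathcal F_p$. It is also a vertex of $\mathcal F$, that is, its normal cone has full dimension.*

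*Proof.* Eventually $X_k$ has rank exactly $p$. The tangent space at $X$ to the manifold of symmetric matrices of rank $p$ consists of the forms vanishing on $K\times K$. This gives the first two claims. The matrix $X$ minimizes every constant and every $\varphi^2$ with $\varphi\in K$. Rigidity says that these objectives span $R_{2d}$. ∎

Consequently, every factor $Y\in\mathbb R^{n\times p}$ of a rigid matrix of rank $p$ is a local minimizer of (BM), whatever $C$ is.

Permuting the variables or changing their signs preserves $\mathcal F$, rank and rigidity. We can also adjoin a variable $z$ *fixed to $1$*, by substituting $z=1$. This preserves the rank. At order two we need a more general substitution.

**Lemma 2.2.** *Let $d=2$, and let $\zeta_j\in R_1$ satisfy $\zeta_j^2-1\in K$. The substitution $z_j=\zeta_j$ extends $X$ to a feasible matrix of the same rank in the variables $(x,z)$. Its kernel contains $(z_j-\zeta_j)R_1$.*

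*Proof.* The extension is well defined because $\Lambda((\zeta_j^2-1)R_2)=0$. Its quadratic form is the pullback of $X$ under a surjective linear map that annihilates $(z_j-\zeta_j)R_1$. ∎

## 3. Rigid matrices of every rank

**Theorem 3.1.** *Let $d\ge3$. For every sufficiently large $p$ there is a rigid matrix of rank exactly $p$ in $O(p^{1/d})$ variables. It remains rigid when any number of variables fixed to $1$ are adjoined.*

As in the pseudo-expectations of Grigoriev [9] and Schoenebeck [15], we identify monomials that have the same image in a group. Here the resulting classes are arranged into regular simplices, and the linear dependence in each simplex supplies the rigidity. Except in Lemma 3.4 and Section 3.5, we allow any $d\ge2$.

### 3.1. The construction

Put

$$
r=6d^2,\qquad N=dr+2,\qquad M=\tbinom N2.
$$

Let $\mathbb F$ be the field with $L=2^k$ elements, where $k$ is large in terms of $d$, and let $G=\mathbb F^N$. The *weight* of a vector is its number of nonzero coordinates. A *letter* is a vector of weight at most one. The last five coordinates are called *special*, and the others *ordinary*.

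Choose $\theta\in G$ whose coordinates are linearly independent over $\mathbb F_2$. For a pair $I=\{i,j\}$, define the slope $s_I$. Also define the linear form $\pi$:

$$
s_I(t)=\frac{t_i+t_j}{\theta_i+\theta_j},\qquad
\pi(t)=\sum_{i\text{ special}}t_i\prod_{j\text{ special},\,j\ne i}(\theta_i+\theta_j)^{-1}.
$$

Since $\pi$ is a fourth divided difference, $\pi(\mathbf 1)=\pi(\theta)=0$. Let $\Omega\subset\mathbb F$ be the union of two complementary $\mathbb F_2$-subspaces of nearly equal dimension. Then $\Omega+\Omega=\mathbb F$ and $|\Omega|\le3\sqrt L$.

Write $dD$ for the set of sums of $d$ elements of $D$. We call $D\subset G$ *admissible* if the following hold.

- **(D1)** $D$ contains all vectors of weight at most $r-1$, and none of weight greater than $r$.
- **(D2)** Each $a\in D$ of weight $r$ has at most six *protected* coordinates, such that changing any one unprotected coordinate in its support gives an element of $D$.
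- **(D3)** $dD$ contains every $t$ that has at least two zero coordinates and satisfies $\pi(t)\in\Omega$.

Introduce a variable $x_a$ for each $a\in D\setminus\{0\}$, and set $x_0=1$. A *word* $w$ is a finite multiset of elements of $D$. It has a sum $\Sigma w$ and a monomial $x^w=\prod_{a\in w}x_a$. For words of length $2d$, define

$$
\Lambda_D(x^w)=\begin{cases}
1,&\Sigma w\in\mathbb F\mathbf 1,\\
-1/(M-1),&\Sigma w\in(\mathbb F\mathbf 1+\mathbb F\theta)\setminus\mathbb F\mathbf 1,\\
0,&\text{otherwise.}
\end{cases}
$$

This respects $x_a^2=1$. Let $X_D$ be the corresponding matrix. For $t\in dD$, let $x^t$ denote the monomial of any word of length $d$ with sum $t$.

In a coset $a+\mathbb F\mathbf 1+\mathbb F\theta$, we call $\lambda$ the *level* of the element $a+\mu\mathbf 1+\lambda\theta$. Exactly one element $t_I(a)$ of this coset vanishes on the pair $I$, and its level is $s_I(a)$. We call $a$ *good* if its $M$ slopes are distinct and $\pi(a)\in\Omega$.

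**Lemma 3.2.** *Let $D$ be admissible. Then $X_D\in\mathcal F$. A coset in which $dD$ meets $j$ levels contributes $\min\{j,M-1\}$ to the rank. The kernel of $X_D$ contains*

1. *$x^w-x^{w'}$, for words of length $d$ with $\Sigma w+\Sigma w'\in\mathbb F\mathbf 1$;*
2. *$\sum_I x^{t_I(a)}$, for every good $a$.*

*Proof.* The matrix is block diagonal with respect to the cosets. Every element of $dD$ has at least two zero coordinates. Hence at most $M$ levels occur in a block. An entry of the block is $1$ for equal levels and $-1/(M-1)$ for different levels. The block is thus the Gram matrix of some vertices, with repetitions, of a centered regular simplex with $M$ vertices. For good $a$, all $M$ vertices occur by (D3), and their sum is zero. ∎

### 3.2. Reducing a flex to a function on $G$

A *transfer* replaces two entries $a,b$ of a word by $a+e,b+e\in D$, where $e$ is a letter.

**Lemma 3.3.** *Let $D$ be admissible and $j\ge d+1$. Every element of $G$ is the sum of a word of length $j$. Any two words of length $j$ with the same sum are connected by transfers.*

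*Proof.* The first claim follows from $j(r-1)>N$. Among the words reachable from a given word, minimize first the total weight and then the number of entries of weight $r$.

Suppose all entries have weight at least $r-1$. The pairwise intersections of the supports of any $d+1$ entries then have total size at least

$$
(d+1)(r-1)-N=r-d-3>6\tbinom{d+1}2 .
$$

So two entries $a,b$ share at least seven coordinates. Choose one that is not protected for $b$, and transfer the letter of $a$ in that coordinate. This is allowed by (D1) and (D2), and it lowers the total weight, a contradiction.

Hence some entry has weight at most $r-2$. No entry has weight $r$, since it could pass a letter to that entry. The supports are now disjoint, since any overlap would allow a transfer that lowers the total weight.

The word thus distributes the nonzero coordinates of its sum among $j$ entries of capacity $r-1$, with at least one place vacant. Moving a coordinate into a vacant place is a transfer, and such moves connect all distributions. ∎

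**Lemma 3.4.** *Let $d\ge3$, let $D$ be admissible, and let $\Delta$ be a flex of $X_D$. For words of length $2d$, the value $\Delta(x^w)$ depends only on $\Sigma w$.*

*Proof.* Fix $g\in G$ and a letter $e$. Whenever $a,b,a+e,b+e\in D$, put

$$
\tau(a,b)=\Delta\big((x_{a+e}x_{b+e}-x_ax_b)\,x^w\big),
$$

where $w$ has length $2d-2$ and sum $g+a+b$. A transfer in $w$ changes the argument of $\Delta$ by an element of $K^2$. Since $2d-2\ge d+1$, Lemma 3.3 shows that $\tau$ is well defined. It is symmetric, and $\tau(a,a)=0$ because the variables square to one.

There are $d+2$ coordinates outside the supports of $a$ and $b$. Let $z$ be the restriction of $g$ to them. Then $z,z+e\in D$. Both $g+a+b+z$ and $g+z$ have weight at most $d(r-1)$, so each is the sum of a word of length $2d-3$. Append such a word to the path

$$
(a,b,z)\to(a+e,b,z+e)\to(a+e,b+e,z).
$$

This gives

$$
\tau(a,b)=\tau(a,z)+\tau(z+e,b). \tag{3.1}
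$$

With the same $z$, the identity also holds for $(b,a)$, $(a,a)$ and $(b,b)$. Therefore $2\tau(a,b)=\tau(a,a)+\tau(b,b)=0$. Thus $\Delta$ is invariant under transfers, and Lemma 3.3 applies. ∎

### 3.3. Eliminating the remaining flexes

**Lemma 3.5.** *Let $D$ be admissible. If $\Delta$ is a flex of $X_D$ and $\Delta(x^w)$ depends only on $\Sigma w$, then $\Delta=0$.*

*Proof.* Regard $\Delta$ as a function on $G$ with $\Delta(0)=0$.

*Step 1: invariance under $\mathbb F\mathbf 1$.* Given $g\in G$ and $\mu\in\mathbb F$, choose $t,t'$ with $t+t'=g$ and

$$
t_1=t_2=t'_5=t'_6=0,\qquad t_3=t_4=t'_7=t'_8=\mu,\qquad \pi(t),\pi(t')\in\Omega .
$$

By (D3) and Lemma 3.2, both $x^t-x^{t+\mu\mathbf 1}$ and $x^{t'}-x^{t'+\mu\mathbf 1}$ lie in $K$. Their product gives $\Delta(g)=\Delta(g+\mu\mathbf 1)$.

Now fix $\gamma\in G$, and write $\phi(\lambda)=\Delta(\gamma+\lambda\theta)$ and $\gamma_I=s_I(\gamma)$. We must show that $\phi=0$. If $a$ and $a+\gamma$ are good, the product of their kernel elements gives

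$$
\sum_{I,J}\phi\big(s_I(a)+s_J(a+\gamma)\big)=0. \tag{3.2}
$$

For $I\ne J$, put $\ell_{IJ}=s_I+s_J$ and $\psi_{IJ}(u)=\phi(u+\gamma_I)+\phi(u+\gamma_J)$. Then (3.2) reads

$$
\sum_I\phi(\gamma_I)+\sum_{\{I,J\}}\psi_{IJ}(\ell_{IJ}(a))=0. \tag{3.3}
$$

The form $\ell_{IJ}$ has support $I\cup J$. The three forms with a given four-element support are pairwise nonproportional, because the sums $\theta_i+\theta_j$ are distinct.

Fix $\omega\in\Omega$ with $\omega+\pi(\gamma)\in\Omega$. Suppose that $I\cup J$ contains at most one special coordinate. Every combination of $\ell_{IJ}$ and $\pi$ that involves $\pi$ then has support of size at least five. Hence:

> (∗) On the affine space $\{\pi=\omega,\ \ell_{IJ}=u\}$, each form $\ell_{I'J'}$ not proportional to $\ell_{IJ}$ is nonconstant. Any fewer than $L$ prescribed values of these forms can be avoided simultaneously.

On $\{\pi=\omega\}$ the same is true for all the forms $\ell_{I'J'}$.

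*Step 2: isolating one term.* Let $I,J$ be disjoint pairs of ordinary coordinates. Let $u,u+\delta\notin\{0,\gamma_I+\gamma_J\}$. Choose six vectors $v_i$ supported on $I\cup J$, each with $\ell_{IJ}(v_i)=\delta$, as follows. Four are multiples of the four coordinate vectors. The other two lie in the respective kernels of the other two forms with support $I\cup J$.

Every form in (3.3) other than $\ell_{IJ}$ vanishes on some $v_i$. By (∗), there is an $a$ with $\ell_{IJ}(a)=u$ such that all the points $a+\sum_{i\in S}v_i$, $S\subset[6]$, and their translates by $\gamma$ are good. The alternating sum of (3.3) over $S$ gives

$$
32\big(\psi_{IJ}(u)-\psi_{IJ}(u+\delta)\big)=0.
$$

So there are constants $\kappa_{IJ}$ with

$$
\phi(\lambda)+\phi(\lambda+\gamma_I+\gamma_J)=\kappa_{IJ}\qquad(\lambda\ne\gamma_I,\gamma_J).
$$

For three disjoint ordinary pairs $I,J,H$, it follows that $2\phi(\lambda)=\kappa_{IJ}+\kappa_{IH}-\kappa_{JH}$ whenever

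$$
\lambda\notin\{\gamma_I,\gamma_J,\gamma_H,\gamma_I+\gamma_J+\gamma_H\}. \tag{3.4}
$$

Since $L>8$, this value $\kappa$ of $\phi$ is the same for all such triples.

*Step 3: the exceptional value.* Suppose $\phi(\lambda)\ne\kappa$. There cannot be four disjoint ordinary pairs whose slopes $\gamma_I$ all differ from $\lambda$. Indeed, by (3.4) any three of these slopes would sum to $\lambda$, which forces all four to equal $\lambda$.

Removing a maximal family of such disjoint pairs leaves at least $N-11$ ordinary coordinates on which every slope of $\gamma$ equals $\lambda$. Two such coordinate sets share a pair, so there is at most one exceptional $\lambda$. If there is none, (3.2) gives $\kappa=0$, as required.

Otherwise, replace $\gamma$ by another element of its coset so that $\lambda=0$ and $\gamma_j=\gamma_l=0$ for two ordinary coordinates $j,l$. Put $\kappa'=\phi(0)-\kappa\ne0$. Equation (3.2) becomes

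$$
M^2\kappa+\kappa'\nu(a)=0,\qquad \nu(a)=\#\{(I,J)\mid s_I(a)=s_J(a+\gamma)\}. \tag{3.5}
$$

If $\gamma=0$, then $\nu(a)=M$ and $\kappa+\kappa'=\Delta(0)=0$. This forces $\kappa'=0$, a contradiction.

Suppose instead that $\gamma_i\ne0$. Choosing $a$ to avoid all coincidences with $I\ne J$ gives $\nu(a)=\#\{I\mid\gamma_I=0\}$. Next take $I=\{i,j\}$ and $J=\{i,l\}$, and impose $\ell_{IJ}(a)=\gamma_J$. Then $\ell_{IJ}(a+\gamma)=\gamma_I$. Both values are nonzero, so by (∗) we can again make $a$ and $a+\gamma$ good. This time $(I,J)$ is an additional coincidence. Thus $\nu$ takes two different values, contradicting (3.5). ∎

### 3.4. Adjusting the rank

**Lemma 3.6.** *For every sufficiently large $p$ there are $L$ and an admissible $D$ with $\operatorname{rank}X_D=p$ and $|D|=O(L^r)=O(p^{1/d})$.*

*Proof.* Choose $L$ with $2^{-N}L^{N-2}\le p<L^{N-2}/4$. The bound on $|D|$ will follow from (D1).

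Let $D_0$ consist of the following vectors:

- all vectors of weight at most $r-1$;
- all vectors of weight $r$ whose special part is zero;
- all vectors $a$ of weight $r$ with at least three nonzero special coordinates and $\pi(a)\in\Omega$.

We will add only vectors of weight $r$ with at least three nonzero special coordinates. For every resulting $D$, the set $dD$ is easy to describe. It contains all vectors with at least three zeros: place the special part in one summand of weight at most $r-1$. A vector of weight $dr$ must split into $d$ disjoint summands of weight $r$, and only one of them can meet the special coordinates. Such a vector therefore lies in $dD$ exactly when some restriction of weight $r$ containing its whole special part lies in $D$.

In particular, (D3) holds, and $\operatorname{rank}X_{D_0}\le|dD_0|=O(L^{N-5/2})=o(p)$.

Consider special parts $u=(u_1,u_2,u_3,0,0)$ with $u_1,u_2,u_3$ distinct and nonzero and with $\pi(u)\notin\Omega$. There are $(1-o(1))L^3$ of them. Adding to $D$ all vectors of weight $r$ with special part $u$ adds to $dD$ exactly the set $T_u$ of vectors of weight $dr$ with that special part.

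All other elements of $dD$ in the coset of $t\in T_u$ have at least three zeros. This coset cannot have $M$ levels: that would require distinct slopes, which exclude three zeros. The level of $t$ is new precisely when $t$ has no three equal coordinates. By Lemma 3.2, each $u$ therefore raises the rank by $(1-o(1))L^{N-5}$, and by at most $L^{N-5}$.

Add special parts until the rank first reaches $p$. The number of parts used tends to infinity with $p$, and the excess is less than $L^{N-5}$.

To remove the excess, put $L_1=\lfloor L/N\rfloor$. For an added part $u$, choose disjoint sets $Z_i\subset\mathbb F\setminus\{0,u_1,u_2,u_3\}$, one for each ordinary coordinate, of any prescribed sizes at most $L_1$. Delete from $D$ those vectors of weight $r$ and special part $u$ whose nonzero ordinary coordinates all lie in the respective sets $Z_i$.

Exactly the elements of $T_u$ whose ordinary part lies in $\prod_iZ_i$ leave $dD$. None has three equal coordinates, so the rank falls by $\prod_i|Z_i|$. Expansion in base $L_1$ writes the excess as a sum of $O(1)$ such products. Use a different $u$ for each product.

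For (D2), protect the five special coordinates. For a vector that survived a deletion, protect also one nonzero ordinary coordinate lying outside its set $Z_i$. ∎

### 3.5. Proof of Theorem 3.1

Lemmas 3.4–3.6 give a rigid $X_D$ of rank $p$. Adjoin variables $z_j$ fixed to $1$, and put $\ell_j=z_j-1$. Let $\Delta$ be a flex of the extension. It vanishes on polynomials in $x$ alone. It also vanishes on products with at least two factors $\ell_j$, since these lie in $K^2$.

It remains to consider $\ell_jx^w$ with $w$ of length $2d-1$. A transfer in $w$ changes this polynomial by an element of $K^2$. By Lemma 3.3, we may replace $w$ by a word with one entry equal to $0$. Then $\ell_jx^w=-\ell_j^2x^w/2\in K^2$. Hence $\Delta=0$. ∎

## 4. Rigid matrices at order two

Lemma 3.4 needs $2d-2\ge d+1$, so order two requires a different construction.

**Theorem 4.1.** *Let $d=2$. For every sufficiently large $P$ there is a rigid matrix with rank in $[P/5,P]$ in $O(\sqrt{P\log P})$ variables. It remains rigid when any number of variables fixed to $1$ are adjoined.*

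We glue pairwise independent local distributions, an idea familiar from integrality gap constructions [2]. Random signs remove most flexes, and auxiliary variables remove the rest.

### 4.1. The construction

Let $Q$ be a power of two in $[10^4\log P,\,2\cdot10^4\log P]$. Let $L$ be the largest power of two with $QL^2\le P$, and let $\mathbb F$ be the field with $L$ elements. The set of *points* is $[Q]\times\mathbb F$, and it has $v=QL$ elements.

For distinct $\theta_1,\dots,\theta_Q\in\mathbb F$, the *blocks* are the columns $\{i\}\times\mathbb F$ and the lines $\{(i,\alpha+\theta_i\beta)\mid i\in[Q]\}$. Lines with $\beta=0$ are *horizontal*. Two points lie in exactly one block. Points in a common block are *collinear*.

We choose the $\theta_i$ so that the following holds.

> (C) For distinct points $a,u$ in one column, join a line through $a$ to a line through $u$ when they meet. The resulting bipartite graph is connected.

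For $a=(i,y)$ and $u=(i,y+\delta)$, lines with slopes $\beta,\beta'$ meet exactly when $\beta+\beta'=\delta/(\theta_i+\theta_j)$ for some $j\ne i$. So it suffices that, for each $i$, the elements $1/(\theta_i+\theta_j)$ lie in no affine $\mathbb F_2$-hyperplane. For random distinct $\theta_i$, this fails with probability at most $2LQ(2/3)^{Q-1}<1$.

Identify each block $B$ with a vector space over $\mathbb F_2$, and choose signs $\epsilon_B(a)$ for $a\in B$. Take a variable $x_a$ for each point, except that $x_{a_0}=1$ for one point $a_0$. The products over sets of $0$, $2$ or $4$ points form a basis of $R_4$. Write $x_a^B=\epsilon_B(a)x_a$.

Set $\Lambda(1)=1$. Set $\Lambda(x_a^Bx_b^Bx_c^Bx_u^B)=1$ for distinct $a,b,c,u\in B$ with $a+b+c+u=0$. Let $\Lambda$ vanish on the remaining basis elements.

The resulting matrix is block diagonal with positive semidefinite blocks of rank one. There is one for the constant, and one for each nonzero difference in each block $B$. Its rank is

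$$
1+L^2(Q-1)+Q(L-1)\in[P/5,P].
$$

Its kernel is spanned by the binomials

$$
x_a^Bx_b^B-x_{a+h}^Bx_{b+h}^B. \tag{4.1}
$$

Next, partition every column and every horizontal line $B$ into four-point sets $T$ of sum zero. For each $T$, take two nonproportional vectors $\rho\in\{\pm1\}^T$ with product $-1$. For each of them put

$$
\zeta=\tfrac12\sum_{a\in T}\rho_ax_a^B .
$$

Then $\zeta^2-1$ is a combination of three binomials (4.1). Use Lemma 2.2 to adjoin a variable for each such $\zeta$. There are now fewer than $2v=O(\sqrt{P\log P})$ variables. Any further variables are adjoined with $\zeta=1$. Call the resulting matrix $X$.

### 4.2. Choosing the signs

Consider real functions $U$ on ordered noncollinear triples of points, with the Euclidean norm. Define $P_B^{12}U$ to be zero unless $a,b\in B$, in which case

$$
(P_B^{12}U)(a,b,c)=\frac{\epsilon_B(a)\epsilon_B(b)}{|B|}\sum_{h\in B}\epsilon_B(a+h)\epsilon_B(b+h)\,U(a+h,b+h,c).
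$$

The operator $P^{12}=\sum_BP_B^{12}$ is an orthogonal projector. Define $P^{13}$ and $P^{23}$ in the same way.

**Lemma 4.2.** *The signs can be chosen so that $\|P^{12}U\|^2\le\frac25\|U\|^2$ for every symmetric $U$.*

*Proof.* We use the matrix Chernoff bound [16, Theorem 5.1.1] in the following form. If $Z_j$ are independent positive semidefinite matrices of size $s$ with $\|Z_j\|_{\rm op}\le R$, then

$$
\mathbb E\Big\|\sum_j Z_j\Big\|_{\rm op}\le2\Big\|\sum_j\mathbb EZ_j\Big\|_{\rm op}+R\log s .
$$

Choose the signs independently and uniformly. Fix a set $\mathcal S$ of blocks and condition on its signs. Put $\Pi=\sum_{B\in\mathcal S}P_B^{12}$, and put $Z_B=\Pi P_B^{13}\Pi$ for $B\notin\mathcal S$.

The range of $\Pi$ has a basis of vectors with disjoint supports and entries of constant modulus. On one such support, $c$ is fixed and $a$ runs through a block not containing $c$. At most one of these triples has $a,c\in B$. Hence $\|Z_B\|_{\rm op}\le1/Q$.

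In $\mathbb EP_B^{13}$, only the terms $h=0$ and $h=a+c$ survive. Hence $\|\sum_B\mathbb EZ_B\|_{\rm op}\le2/Q$. It follows that

$$
\mathbb E\Big\|\Pi\sum_{B\notin\mathcal S}P_B^{13}\Big\|_{\rm op}^2\le\frac{4+3\log v}{Q}\le\frac1{1600}.
$$

Noncollinearity gives $P_B^{12}P_B^{13}=0$. Thus $P^{12}P^{13}$ is four times the average of $\Pi\sum_{B\notin\mathcal S}P_B^{13}$ over all $\mathcal S$. For some choice of signs, therefore, $\|P^{12}P^{13}\|_{\rm op}\le1/10$.

By symmetry, the same bound holds for the other two products. So $\|P^{12}+P^{13}+P^{23}\|_{\rm op}\le6/5$. The three projections of a symmetric $U$ have equal norms, which proves the claim. ∎

### 4.3. Proof of Theorem 4.1

Fix such signs, and let $\Delta$ be a flex of $X$. Write $m(a,u)=\Delta(x_ax_u)$.

*Step 1: no three points collinear.* Let $U(a,b,c,u)=\Delta(x_ax_bx_cx_u)$ when the points are distinct and no three are collinear. Let $U=0$ otherwise.

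Take different blocks $B,B'$, and in each take one translation class of ordered pairs of distinct points. Use the two classes to index the rows and columns of a matrix with entries $\Delta(x_a^Bx_b^Bx_c^{B'}x_u^{B'})$. If the blocks meet, delete the two rows and the two columns containing their common point. The remaining positions are exactly those with distinct points, no three collinear.

Products of the binomials (4.1) show that the remaining matrix has the form $(\alpha_i+\beta_j)_{ij}$. Its squared norm is therefore at most

$$
\sum_j\frac{(\text{sum of column }j)^2}{\text{number of rows}}+\sum_i\frac{(\text{sum of row }i)^2}{\text{number of columns}}.
$$

Sum over all pairs of classes and use the symmetry of $U$. With Lemma 4.2 this gives

$$
\|U\|^2\le\frac{2Q}{Q-2}\sum_u\|P^{12}U(\cdot,\cdot,\cdot,u)\|^2\le\frac{4Q}{5(Q-2)}\|U\|^2 .
$$

Hence $U=0$.

*Step 2: exactly three points collinear.* Let $b,b',c\in B$ be distinct, and let $u\notin B$. Translate $\{c,u\}$ within its own block to a disjoint pair, and take the corresponding binomial (4.1). Multiply it by a binomial of $B$ avoiding $c$. By Step 1, the value $\Delta(x_b^Bx_{b'}^Bx_c^Bx_u)$ is unchanged when $\{b,b'\}$ is translated to another pair avoiding $c$.

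Triples of distinct points with sum $a$ correspond to affine planes through $a$. The moves just described connect any two planes sharing another point, so they connect all these triples. We may therefore define

$$
\xi_B(a,u)=\epsilon_B(a)\,\Delta(x_b^Bx_{b'}^Bx_c^Bx_u),\qquad a=b+b'+c.
$$

Suppose that different blocks $B\ni a$ and $B'\ni u$ meet in a point $c\ne a,u$. Multiply a nonzero binomial containing $x_cx_a$ by one containing $x_cx_u$. One of the four terms vanishes by Step 1, and we obtain

$$
m(a,u)=\xi_B(a,u)+\xi_{B'}(u,a). \tag{4.2}
$$

*Step 3: the auxiliary variables.* For an adjoined variable $z$, put $\ell=z-\zeta$. For polynomials $\varphi$ in $x$ of degree at most three, put $\nu(\varphi)=\Delta(\ell\varphi)$.

The functional $\nu$ annihilates every binomial (4.1) multiplied by a linear form. So $\nu(x_ax_bx_c)$, viewed on noncollinear triples, is symmetric and fixed by $P^{12}$. It vanishes there by Lemma 4.2. On a collinear triple it equals $\pm\nu(x_{a+b+c})$.

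From $(\zeta+\ell)^2=1$ and $\ell^2R_2\subset K^2$, we get

$$
\Delta((\zeta^2-1)\varphi)=-2\nu(\zeta\varphi) \tag{4.3}
$$

for every quadratic $\varphi$ in $x$. Suppose $\zeta$ comes from $T\subset B$ and $\rho$. Take $\varphi=\rho_ax_a^Bx_u$, with $a\in T$ and $u\notin B$. Expanding (4.3) gives

$$
\sum_{b\in T\setminus\{a\}}\rho_b\epsilon_B(b)\big(m(b,u)-\xi_B(b,u)\big)=-2\nu(x_u).
$$

The right side does not depend on $a$. Hence the vector with entries $\epsilon_B(b)(m(b,u)-\xi_B(b,u))$, $b\in T$, is proportional to $\rho$. This holds for two nonproportional choices of $\rho$, so the vector is zero. Thus

$$
\xi_B(a,u)=m(a,u)\quad\text{whenever $B$ is a column or a horizontal line.} \tag{4.4}
$$

*Step 4: $m$ and $\xi$ vanish.* Let $a,u$ lie in different columns. Every line $B'$ through $u$ that misses $a$ meets the column of $a$. By (4.2) and (4.4), $\xi_{B'}(u,a)=0$. The same holds with $a$ and $u$ exchanged. Apply (4.2) to two lines meeting in a third column to get $m(a,u)=0$. By (4.4), $\xi_B(a,u)=0$ for the column $B$ as well.

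Now let $a,u$ lie in one column. By (C) and (4.2), $\xi_B(a,u)$ is the same for all lines $B\ni a$. It equals $m(a,u)$ by (4.4). Likewise $\xi_{B'}(u,a)=m(a,u)$. Equation (4.2) then forces all these values to be zero.

*Step 5: the remaining monomials.* Fix a block $B$ and $g,h\in B$. Put

$$
\tau(a,b)=\Delta\big((x^B_{a+h}x^B_{b+h}-x^B_ax^B_b)\,x^B_cx^B_u\big),\qquad c+u=g+a+b.
$$

By (4.1), this does not depend on the choice of $c,u$. Identity (3.1), with $e=h$, holds for every $z\in B$. As before, it gives $\tau=0$. Taking $h=a+c$ reduces every value of $\Delta$ on four points of $B$ to a value of $m$. So $\Delta$ vanishes on all polynomials in $x$.

Finally, (4.3) with $\varphi=\zeta x_u$ gives $0=\nu(\zeta^2x_u)=\nu(x_u)$ for every point $u$. Hence $\nu=0$ for each adjoined variable, including those with $\zeta=1$. Products with at least two factors $z-\zeta$ lie in $K^2$. Therefore $\Delta=0$. ∎

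## 5. Traps for every objective

### 5.1. Spurious local minimizers

Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $\{\pm1\}^q$.

**Theorem 5.1.** *Fix $d\ge2$ and $\varepsilon\in(0,1)$. There are $p_0,c>0$ such that, for all $q$, the two statements below hold at the following sizes: every integer $p\in[p_0,cn]$ if $d\ge3$; and some $p\in[P/5,P]$, for each $P\in[p_0,cn/\log n]$, if $d=2$.*

1. *$\mathcal F$ contains at least $2^{q-O(\log^2p)}$ rigid matrices of rank $p$.*
2. *For every $f\in R_{2d}$, one of them has value at least $f_{\max}-\varepsilon(f_{\max}-f_{\min})$.*

*At these sizes, (BM) has a spurious local minimizer for every nonconstant objective.*

*Proof.* Take $X$ from Theorem 3.1 or 4.1. Let $q_0$ be the number of variables used before the fixed ones are adjoined. Since $n\le(q+1)^d$, we can make $q_0/q$ as small as we wish by decreasing $c$.

We first count the sign changes that preserve $X$. They must leave the fixed variables unchanged. In Section 3 they preserve the moments $\Lambda(x_ax_ex_{a+e})=1$, so they are determined by $N$ characters of $\mathbb F$. There are at most $L^N=p^{O(1)}$ of them. In Section 4 they restrict to a character, up to sign, on each column. These restrictions determine the signs of the auxiliary variables, since each has a nonzero moment $\Lambda(zx_a)$. This gives at most $(2L)^Q$ possibilities. The orbit of $X$ under sign changes therefore has the size claimed in (1).

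For (2), let $\bar x$ maximize $f$. Let $F(j)$ be the mean of $f$ when a uniformly random set of $j$ coordinates of $\bar x$ is replaced by independent uniform signs. In terms of the coefficients $f_S$ of $f$,

$$
F(j)=\sum_Sf_S\,\bar x^S\binom{q-j}{|S|}\Big/\binom q{|S|}.
$$

This is a polynomial in $j$ of degree at most $2d$. Its values at $0,\dots,q$ lie in $[f_{\min},f_{\max}]$, and $F(0)=f_{\max}$. Lagrange interpolation at the nodes $i\lfloor q/2d\rfloor$, $0\le i\le2d$, gives $|F'|=O((f_{\max}-f_{\min})/q)$ on $[0,q]$. For small $c$, therefore,

$$
F(q_0)\ge f_{\max}-\varepsilon(f_{\max}-f_{\min}).
$$

Place the $q_0$ variables of $X$ on a random set of coordinates, with random signs, and fix the other coordinates at $\bar x$. The resulting matrices are rigid, and their mean objective value is $F(q_0)$. One of them satisfies (2). Its factors are local minimizers by Lemma 2.1, while the optimal value of (BM) is at most $f_{\min}$. ∎

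### 5.2. Attraction of the augmented Lagrangian method

At a fixed factorization size, the ALM of [18] locally minimizes

$$
L_{\sigma_k}(X,y^k)=\langle C,X\rangle-(y^k)^\intercal(\mathcal A(X)-b)+\frac{\sigma_k}2\|\mathcal A(X)-b\|^2
$$

over $X=YY^\intercal$ with unit diagonal. It then sets $y^{k+1}=y^k-\sigma_k(\mathcal A(X^{k+1})-b)$.

Let $\mathcal M_p$ be the manifold of positive semidefinite matrices of rank $p$ with unit diagonal. On factors of full rank, $Y\mapsto YY^\intercal$ is a submersion onto $\mathcal M_p$. We may thus compute critical points and local minimizers on $\mathcal M_p$. The next argument is a standard local one (cf. [8]); rigidity makes it apply to every cost.

**Proposition 5.2.** *Let $\bar X$ be rigid of rank $p$. There are a neighborhood $\mathcal U$ of $\bar X$ in $\mathcal M_p$ and a constant $\kappa$, both independent of $C$ and $y^0$, with the following property. If $\sigma_k>\kappa(\|C\|+\|y^0\|)$ for all $k$, then each successive subproblem has exactly one critical point $X^{k+1}$ in $\mathcal U$. It is a local minimizer, and $\|X^k-\bar X\|\le\kappa2^{-k}$.*

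*Proof.* Take a chart $u\mapsto X(u)$ with $X(0)=\bar X$. Put $F(u)=\langle C,X(u)\rangle$ and $g(u)=\mathcal A(X(u))-b$. Rigidity says that $J=Dg(0)$ is injective. Hence $\|g\|^2$ is strongly convex on a small ball. Let $\mathcal U$ be the image of this ball, and put $w(y)=\nabla F(0)-J^\intercal y$.

The constants $\kappa_i$ below do not depend on $C,y,\sigma$. If $\sigma>\kappa_1(\|C\|+\|y\|)$, the subproblem is strongly convex on the ball with modulus proportional to $\sigma$. Its minimizer is interior and satisfies $\|u\|\le\kappa_2\|w(y)\|/\sigma$. The update $y^+=y-\sigma g(u)$ satisfies $\nabla F(u)=Dg(u)^\intercal y^+$. Therefore

$$
\|y^+-y\|\le\kappa_3\|w(y)\|,\qquad
\|w(y^+)\|\le\frac{\kappa_4(\|C\|+\|y^+\|)}{\sigma}\|w(y)\|.
$$

For large $\kappa$, induction gives $\|y^k\|\le\|y^0\|+2\kappa_3\|w(y^0)\|$ and $\|w(y^k)\|\le2^{-k}\|w(y^0)\|$. The bound on $u$ completes the proof. ∎

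**Remark 5.3.** One additional column opens the segment from $\bar X$ to any feasible matrix of rank one. These traps therefore do not contradict the convergence of methods that increase the rank, such as ManiSDP. They show why such an escape step is needed.

## 6. Binary quadratic programs

For the problem class tested in [18], we can reach every size up to order $n$ if we ask only for an open set of objectives.

**Theorem 6.1.** *Let $d=2$. There are $p_0,c>0$ such that, for every $q$ and every integer $p\in[p_0,cn]$, the following holds on a nonempty open set of quadratic objectives. Problem (SDP) has a unique solution, this solution has rank one, and (BM) has a spurious local minimizer.*

*Proof.* Take $X_D$ of rank $p$ from Lemma 3.6. Consider the triples $(a,b,a+b)$ of nonzero elements of $D$ of two kinds:

- $b$ is the restriction of $a$ to one coordinate;
- all three elements are letters in the same coordinate.

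There are $O(|D|)=O(\sqrt p)$ such triples. For each one, put $s=x_a+x_b+x_{a+b}$ and $\zeta=(s-1)/2$. Lemma 3.2 gives $\zeta^2-1\in K$. Adjoin a variable $z$ for each $\zeta$, and complete the list to $q$ variables using $\zeta=1$. Call the extension $X$, and put

$$
h=\sum_z(z-\zeta)^2.
$$

This quadratic has value zero at $X$ and at the point $\mathbf 1\in\{\pm1\}^q$.

We claim that $X$ is isolated in $\{\Lambda\in\mathcal F_p\mid\Lambda(h)=0\}$. Any $\Lambda$ in this set annihilates $(z-\zeta)R_3$, and hence also $(\zeta^2-1)R_2$. The Boolean identity

$$
6(x_ax_bx_{a+b}-1)=(s-3)(s+1)(s+2)=4(\zeta^2-1)(s+2)
$$

gives $\Lambda(x_ax_bx_{a+b})=1$ for each of our triples.

For monomials of degree at most two, write $\varphi\sim\psi$ if $\Lambda(\varphi\psi)=1$. This means that their Gram vectors coincide, so it is an equivalence relation.

Let $a,a+e\in D$, where $e$ is a nonzero letter. Write $a=a_0+u$ and $a+e=a_0+u'$, where $u,u'$ are the restrictions to the coordinate of $e$. Then $x_ax_u\sim x_{a_0}\sim x_{a+e}x_{u'}$. Regrouping gives $x_ax_{a+e}\sim x_ux_{u'}\sim x_e$. A second regrouping gives $x_ax_b\sim x_{a+e}x_{b+e}$ for every transfer. By Lemma 3.3, $\Lambda(x^w)$ depends only on $\Sigma w$.

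If $X$ were not isolated, Lemma 2.1 would give a nonzero flex that depends only on $\Sigma w$ and annihilates every $(z-\zeta)R_3$. Lemma 3.5 rules this out, proving the claim.

Now write $t_1,\dots,t_q$ for all the variables, and put $g=\sum_i(t_i-1)^2$. Its value at $X$ is at least $2$, since $\Lambda_D(x_a)=0$ for $a\in D\setminus\{0\}$. Choose a closed ball around $X$ such that, on its intersection with $\mathcal F_p$, the value of $g$ exceeds $1$ and the value of $h$ vanishes only at $X$.

For small $\delta>0$, the objective $f_0=h+\delta g$ is smaller at $X$ than at every point of $\mathcal F_p$ on the boundary of the ball. Its minimum over the ball is thus a local minimum on $\mathcal F_p$. This minimum exceeds $\delta$, whereas $f_0(\mathbf 1)=0$. These strict inequalities persist for all $f$ near $f_0$, and they give a spurious local minimizer of (BM).

Finally, every $\Lambda\in\mathcal F$ satisfies $0\le\Lambda(1-t_i)\le\Lambda(g)$ and $0\le\Lambda(1-t_it_j)\le\Lambda(g)$. Suppose the coefficients of $f-f_0$ have absolute sum less than $\delta/2$. Then

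$$
\Lambda(f)-f(\mathbf 1)\ge\tfrac\delta2\Lambda(g).
$$

Only evaluation at $\mathbf 1$ has $\Lambda(g)=0$, so it is the unique solution of (SDP). ∎

## 7. Conclusions

Factorized Boolean moment relaxations have traps that are built into the feasible set. For $d\ge3$ they occur at every size from a constant to a constant fraction of the matrix dimension. No assumption on the objective and no perturbation of the cost can remove them. At order two, a generic objective and a rank-one solution do not exclude spurious local minimizers anywhere in the corresponding range.

The results are asymptotic. Our constants are far too large to apply to the instances computed in [18]. For $d=2$, the statement for every objective loses a factor $\log n$ and is proved only for a geometric sequence of sizes. We do not know whether rigid matrices of rank $\Theta(n)$ exist at that order, or what the best constant $c$ is for $d\ge3$.
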